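\documentclass[12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,enumerate}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\PP}{\mathfrak{P}}

\title[The Price of Lunch]{The Price of Lunch: An Exchange Rate between Learning Patterns and Learning Chances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
No computable learner can master every computable binary sequence, let alone every computable probability measure on such sequences. This paper asks what everywhere-defined learners can guarantee when they may consult an oracle. For learners who guess the next bit, the best long-run frequency of success that an oracle can guarantee on all computable sequences is always $0$, $1/2$, or $1$. For learners who issue probabilities, there is an exact exchange rate between deterministic and stochastic data: if $\beta\log_2 n$ is the optimal worst-case asymptotic logarithmic loss on computable sequences, and $\rho n$ is the optimal worst-case asymptotic expected excess loss on computable measures, then $\rho=\beta/(1+\beta)$. Every computable $\rho\in[0,1]$ is realized by an oracle that is neither high nor of PA degree and that guesses every computable sequence with vanishing error frequency. Finally, an oracle computes a forecaster that weakly learns every computable measure if and only if it computes one whose loss on every computable sequence is $o(\log n)$.
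\end{abstract}

\keywords{Induction, Extrapolation, Forecasting, No-Free-Lunch Theorems, Oracles}

\maketitle

\section{Introduction}\label{secIntro}

Putnam's diagonal argument shows that each computable method of predicting bits is defeated by some computable sequence \cite{putnam}. Belot \cite{belot} shows that defeat is in fact typical, that it remains typical if errors of vanishing density are forgiven, and that the same goes for computable forecasters facing data sampled from computable measures. Yet the computable measures are countable, so a mixture of all of them learns each of them, as does Solomonoff's predictor \cite{solomonoff}. In a computable world, then, universal induction is available to anyone who can pay for it in non-computable resources.\footnote{For the bearing of Putnam's argument on Solomonoff's proposal, see \cite{sterkenburg}.}

What is the price? For learners who must eventually stop making mistakes, the answer is classical. An oracle suffices for eventually correct prediction of every computable binary sequence just in case it is high or of PA degree.\footnote{This is a reformulation of a theorem of Jockusch \cite{jockusch}; see Section \ref{subsecOracles}. For identification in the limit the price is highness, both for sequences \cite{adleman} and for measures \cite{barmpalias}.} The more forgiving criteria studied in \cite{belot} raise questions that this answer does not touch, because success by their lights comes in degrees. Can a smaller payment buy a learner that is right three times in four in every computable world? Does the power to learn all computable patterns bring with it the power to learn all computable chances? If not, how are the two related? We answer these questions for learners that are defined on every data set.

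After assembling some tools in Section \ref{secPrelim}, we consider in Section \ref{secExtrap} learners who guess the next bit. Let $\alpha(A)$ be the best long-run frequency of correct guesses that a learner with oracle $A$ can guarantee across all computable sequences. We show that $\alpha(A)$ is always $0$, $1/2$, or $1$ (Theorem \ref{thmTri}). Any fixed positive guarantee can be raised to the level of chance, and any fixed edge over chance can be raised to asymptotic perfection.\footnote{The closest antecedents are Monin's solution of the Gamma question \cite{monin} and its dual, due to Monin and Nies \cite{moninnies}. They show that for guesses fixed in advance of the data, all guarantees strictly between $0$ and $1/2$ cost the same. Such guesses can never guarantee more than $1/2$. The amplification of an edge over chance is in the spirit of the zero-one laws for strong dimension of Fortnow \emph{et al.} \cite{fortnow}.}

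In Section \ref{secForecast} we consider learners who issue probabilities. Let $\rho(A)$ be the optimal coefficient of $n$ in the worst-case asymptotic expected excess loss, over $n$ trials, of a forecaster with oracle $A$ facing computable \emph{measures}. Let $\beta(A)$ be the optimal coefficient of $\log_2 n$ in the worst-case asymptotic loss of such a forecaster facing computable \emph{sequences}. In both cases loss is logarithmic. Our main result (Theorem \ref{thmExchange}) is that for every oracle,
\[
\rho(A)=\frac{\beta(A)}{1+\beta(A)},
\]
where $\infty/(1+\infty)$ is read as $1$. So to improve on coin-tossing by a fixed amount per trial in every computable stochastic world, one must already be able to hold one's total loss to $O(\log n)$ in every computable deterministic world. In Section \ref{subsecWeak} we find the price of weakly learning all computable measures: it is the price of loss $o(\log n)$ on all computable sequences. Settling for accuracy on some fixed positive fraction of trials earns no discount (Theorem \ref{thmWeak}). In Section \ref{subsecEvery} we show that, in contrast to $\alpha$, the quantity $\rho$ takes every computable value in $[0,1]$. It does so among oracles that have $\alpha=1$ and are neither high nor of PA degree (Theorem \ref{thmEvery}).\footnote{That weak learning of all computable measures does not require PA degree can also be extracted from the construction by Greenberg, Miller, and Nies \cite{gmn} of a $K$-compression function that lacks PA degree.} Section \ref{secDiscuss} takes stock.

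\section{Preliminaries}\label{secPrelim}

\subsection{Learners and Oracles}\label{subsecOracles}

Our terminology follows \cite{belot}. We write $\B=\{0,1\}$, and $\B^n$ and $\B^*$ for the sets of $n$-bit strings and of all finite strings. The first $n$ bits of an infinite binary sequence $\sigma$ form the string $\sigma[n]$. A \emph{source} is a Borel probability measure $\lambda$ on the space of infinite binary sequences; $\lambda(w)$ is the probability of beginning with $w$, and $\lambda(s\,|\,w)$ is the conditional probability that the bit $s$ comes next. The computable sequences form the set $\CC$ and the computable sources form the set $\PP$. The fair coin measure is $\varphi$. Logarithms are to base two.

An \emph{extrapolator} is a total function $m:\B^*\to\B$. It \emph{NV-learns} $\sigma$ if its guess $m(\sigma[n])$ is the next bit of $\sigma$ for all but finitely many $n$, and \emph{weakly NV-learns} $\sigma$ if the exceptions have density zero. A \emph{forecaster} is a source $\mu$ that gives each string positive probability. Its \emph{loss} on $w$ is $-\log\mu(w)$. It \emph{NC-learns} $\lambda$ if
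\[
\mu(1\,|\,\tau[n])-\lambda(1\,|\,\tau[n])\to0
\]
for $\lambda$-almost every $\tau$. For $r\in(0,1]$, it \emph{NC($r$)-learns} $\lambda$ if for $\lambda$-almost every $\tau$ this convergence holds along a set of times of lower density at least $r$. The case $r=1$ is \emph{weak NC-learning}.

A forecaster is computable from the oracle $A$ if its values on strings can be uniformly approximated to any desired precision with the help of $A$. To compute a finite set is to produce a complete list of its members. An oracle is \emph{high} if it computes a function that eventually dominates each computable function. It has \emph{PA degree} if it computes a member of each non-empty computably bounded $\Pi^0_1$ class. We will use two classical facts.
\begin{enumerate}[(i)]
\item An oracle uniformly computes a list of binary sequences that includes every member of $\CC$ if and only if it is high or of PA degree \cite{jockusch}.
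\item There is an oracle $P$ of PA degree such that each total $P$-computable function is bounded by a computable function \cite{jockuschsoare}.
\end{enumerate}
Given a list as in (i), one NV-learns all of $\CC$ by following, after $n$ bits, the first unrefuted entry among the first $n$. Conversely, if $m$ NV-learns all of $\CC$, one obtains such a list by extending each finite string according to the guesses of $m$. This is the classical answer mentioned above.

\subsection{Lists and Codes}

We will pass back and forth between forecasters and short lists of strings. In one direction, suppose that $A$ computes a probability distribution on a finite set, and that a computable $\theta>0$ is given. By approximating the probabilities, $A$ can compute a set that contains every point of probability at least $2\theta$ and no point of probability less than $\theta$. We call this a \emph{$\theta$-list}. It has at most $1/\theta$ members. In the other direction we have the following.

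\begin{proposition}\label{propMix}
Suppose that $A$ uniformly computes finite sets $S_1,S_2,\ldots\subset\B^*$. Then $A$ computes a forecaster whose loss on any string $w$ is at most $|w|+1$, and whose loss on any prefix of a member of $S_i$ is at most $\log|S_i|+2\log i+2$.
\end{proposition}
\begin{proof}
Let $\nu_i$ be the source that outputs a uniformly chosen member of $S_i$ and then tosses a fair coin (let $\nu_i=\varphi$ if $S_i$ is empty). Take $\frac12\varphi+\sum_i\nu_i/(2i(i+1))$.
\end{proof}

When our sets are indexed by tuples of integers, we code the tuples by a polynomial pairing function. The overhead $2\log i+2$ is then logarithmic in the largest entry of the tuple.

Our other tool is a standard random-coding bound for what is known as list recovery.\footnote{For this notion and bounds of this kind, see \cite{guruswami}.}

\begin{definition}[Codes]
Let $d\geq2$ be an integer. A subset of $\B^\ell$ is \emph{$d$-sparse} if it has at most $2^{(1-1/d)\ell}$ members. A map $E:\B^L\to(\B^\ell)^N$ is a \emph{$d$-code} if, for any $d$-sparse sets $Z_1,\ldots,Z_N\subset\B^\ell$, fewer than $2^\ell$ strings $u\in\B^L$ satisfy $E(u)_i\in Z_i$ for at least $N/d$ indices $i$.
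\end{definition}

\begin{proposition}\label{propCode}
If $\ell N>d^2(2N+L)$, then a $d$-code $E:\B^L\to(\B^\ell)^N$ exists and can be computed from $d$, $L$, $\ell$, and $N$.
\end{proposition}
\begin{proof}
Choose all of the $E(u)_i$ independently and uniformly, and let $M=2^\ell$. For fixed $d$-sparse sets $Z_i$ and fixed $u$, the probability that $E(u)_i\in Z_i$ for at least $N/d$ indices is at most $2^{N-\ell N/d^2}$. There are at most $2^{MN}$ ways to choose the $Z_i$ and at most $2^{ML}$ ways to choose $M$ distinct strings. So $E$ fails to be a $d$-code with probability at most $2^{M(2N+L-\ell N/d^2)}<1$. A code can now be found by exhaustive search.
\end{proof}

No oracle is used in finding these codes. So the result of encoding a computable sequence is again computable, and a learner whose guarantee covers all computable data must cope with it.

\section{Extrapolation}\label{secExtrap}

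\begin{definition}[Guaranteed Accuracy]
The \emph{accuracy} of an extrapolator $m$ on $\sigma$ is the lower density of the set of times at which $m$ correctly guesses the next bit of $\sigma$. Let $\alpha(m)$ be the infimum of its accuracies on members of $\CC$, and let $\alpha(A)$ be the supremum of $\alpha(m)$ over $A$-computable extrapolators.
\end{definition}

Thus $\alpha(m)\geq r$ says that $m$ NV($r$)-learns every computable sequence, in the sense of Podnieks and Kinber (see \cite[\S3]{belot}).

\subsection{From an Edge to Perfection}

\begin{proposition}\label{propRound}
If $A$ computes a forecaster whose loss on $\sigma[n]$ is $o(n)$ for each $\sigma\in\CC$, then $A$ computes an extrapolator that weakly NV-learns each $\sigma\in\CC$.
\end{proposition}
\begin{proof}
Approximate the forecast probability of a $1$ to within $1/6$, and guess $1$ just in case the approximation is at least $1/2$. Whenever the guess is wrong, the true bit had forecast probability at most $2/3$. So each mistake adds at least $\log(3/2)$ to the loss.
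\end{proof}

\begin{proposition}\label{propBoost}
If $A$ computes an extrapolator $m$ with $\alpha(m)>1/2$, then $A$ computes an extrapolator that weakly NV-learns each $\sigma\in\CC$.
\end{proposition}
\begin{proof}
Fix a rational $p$ with $1/2<p<\alpha(m)$. A string is determined by its length and the places at which $m$ errs on it. So at most $2^{Hn}$ strings of length $n$ are guessed correctly by $m$ in at least $pn$ places, where $H<1$ is the binary entropy of $p$. Choose $d\geq2$ with $Hd/(d-1)\leq1-1/d$.

Divide sequences into consecutive blocks, with block $j\geq0$ having length $\ell_j=d^j$ and ending at position $n_j\leq\ell_jd/(d-1)$. Let $Z_j\subset\B^{\ell_j}$ consist of the final blocks of those $n_j$-bit strings on which $m$ is right at least $pn_j$ times. Then $Z_j$ is $d$-sparse and is uniformly computable from $A$. For each computable sequence, block $j$ lies in $Z_j$ for all large $j$.

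For $c\geq1$ put $N=(c+1)d^2$. Whenever $\ell_j>2N$, Proposition \ref{propCode} gives a $d$-code $E_{c,j}:\B^{c\ell_j}\to(\B^{\ell_j})^N$, and the set
\[
S(c,j):=\{u\in\B^{c\ell_j}: E_{c,j}(u)_i\in Z_j\text{ for all }i\leq N\}
\]
has fewer than $2^{\ell_j}$ members. For other $j$, let $S(c,j)$ be empty. Let $\mu$ be the forecaster that Proposition \ref{propMix} associates with all of these sets.

Fix $\sigma\in\CC$ and $c$. For each $i\leq N$, there is a computable sequence whose $j$th block is $E_{c,j}(\sigma[c\ell_j])_i$ for all large $j$. As there are only finitely many $i$, it follows that $\sigma[c\ell_j]\in S(c,j)$ for all large $j$. For large $n$, choose $j$ with $c\ell_{j-1}<n\leq c\ell_j$. The loss of $\mu$ on $\sigma[n]$ is then at most $\ell_j+O(\log j)\leq dn/c+o(n)$. Since $c$ was arbitrary, this loss is $o(n)$, and Proposition \ref{propRound} applies.
\end{proof}

\subsection{From Occasional Success to Chance}

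A learner who is right a fixed fraction of the time can name long strings that will not come next. The following argument turns this ability into a substitute for a coin.\footnote{The use of list decoding, and the device of reading the $i$th component of the $i$th member of a list, come from \cite{monin,moninnies}. Here the strings ruled out depend on the data, so the new learner has to maintain a separate simulated data stream for each $i$.}

\begin{proposition}\label{propLift}
If $A$ computes an extrapolator $m$ with $\alpha(m)>0$, then $A$ computes an extrapolator $m^*$ whose frequency of correct guesses converges to $1/2$ on each $\sigma\in\CC$.
\end{proposition}
\begin{proof}
Choose $d\geq2$ with $1/d<\alpha(m)$. We use two divisions of sequences into consecutive blocks: for $j\geq0$, \emph{short block} $j$ has length $d^j$ and \emph{long block} $j$ has length $n_j=d^{4j}$. The bits preceding a short block make up less than $1/d$ of the bits seen by its end. So in any computable sequence there are only finitely many short blocks throughout which $m$ is wrong.

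Let $Y_j$ be the set of $j$-tuples of strings of length $d^j$, so that $j\leq|Y_j|\leq2^{\sqrt{n_j}}$. Write $n=n_j$. For $x,x'\in\B^n$ and $t\leq n$, let $\langle x,x'\rangle_t$ be the number of agreements minus the number of disagreements among their first $t$ bits. For all $j$ from some $j_0\geq1$ on, there are strings $c_y\in\B^n$ ($y\in Y_j$) with
\[
|\langle c_y,c_{y'}\rangle_t|\leq n^{7/8}\qquad(y\neq y',\ t\leq n).
\]
For if the $c_y$ are chosen at random, each of these at most $n4^{\sqrt n}$ conditions fails with probability at most $2\exp(-n^{3/4}/2)$, by Hoeffding's inequality. We find such strings by search.

Given $x\in\B^n$, let the \emph{score} of $y\in Y_j$ be $\max_t|\langle c_y,x\rangle_t|$. We claim that for each $\varepsilon>0$ and all large $j$, whatever $x$ may be, at most $2/\varepsilon^3$ tuples have score at least $2\varepsilon n$. Fix $t$, and suppose that $k$ tuples satisfy $|\langle c_y,x\rangle_t|\geq\varepsilon n$. Regard the first $t$ bits of each string as a $\pm1$-vector, and add up the $k$ vectors $c_y$ with the signs of their inner products with $x$. The Cauchy--Schwarz inequality gives
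\[
(k\varepsilon n)^2\leq n(kn+k^2n^{7/8}),
\]
so $k\leq2/\varepsilon^2$ once $n^{-1/8}\leq\varepsilon^2/2$. A tuple with score at least $2\varepsilon n$ satisfies $|\langle c_y,x\rangle_t|\geq\varepsilon n$ for some $t\leq n$ that is a positive multiple of $\lceil\varepsilon n\rceil$. There are at most $1/\varepsilon$ such $t$, and the claim follows.

With each data stream $\sigma$ we associate sequences $\tau_1,\tau_2,\ldots$. For $j\geq j_0$, rank the members of $Y_j$ by decreasing score against long block $j$ of $\sigma$, breaking ties lexicographically. For $j\geq\max\{i,j_0\}$, short block $j$ of $\tau_i$ is the $i$th component of the tuple of rank $i$. Earlier short blocks of $\tau_i$ consist of $0$'s.

At the start of long block $j\geq j_0$ of $\sigma$, the data determine all short blocks of each $\tau_i$ that precede the $j$th. For $i=1,\ldots,j$, the extrapolator $m^*$ computes the $d^j$-bit continuation $y_i$ of this portion of $\tau_i$ on which $m$ would be wrong at every step. It puts $y^*=(y_1,\ldots,y_j)$ and uses the bits of $c_{y^*}$ as its guesses for long block $j$. On long blocks before $j_0$ it guesses $0$.

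Suppose that $\sigma$ is computable. Then so is each $\tau_i$. If at stage $j\geq i$ the tuple $y^*$ turns out to have rank $i$, then $m$ is wrong throughout short block $j$ of $\tau_i$. For each $i$ this happens only finitely often. So the rank of $y^*$ tends to infinity with $j$, and by the claim its score is $o(n_j)$. Since the $n_j$ form a geometric progression, the difference between the numbers of right and wrong guesses among the first $N$ bits is $o(N)$.
\end{proof}

\begin{theorem}\label{thmTri}
For every oracle $A$, the value $\alpha(A)$ is $0$, $1/2$, or $1$, and is attained by an $A$-computable extrapolator. It is $0$ for computable oracles, $1/2$ for $\varphi$-almost every oracle, and $1$ for oracles that are high or of PA degree.
\end{theorem}
\begin{proof}
The first sentence follows from Propositions \ref{propBoost} and \ref{propLift}. The sequence on which a computable extrapolator is always wrong is computable, and oracles that are high or of PA degree were treated in Section \ref{subsecOracles}.

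By the law of large numbers, almost every oracle achieves accuracy $1/2$ on all of $\CC$ by using its own bits as guesses. Suppose that $\alpha(A)=1$ on a set of positive measure. Then a single oracle machine weakly NV-learns all of $\CC$ for each oracle in some set $G$ of positive measure. By the Lebesgue density theorem, building a finite prefix into the machine, we may assume that $\varphi(G)>0.9$. Define a computable $\sigma$ as follows. Given $\sigma[n]$, wait until oracles of total measure more than $0.8$ have issued a guess, and let the next bit contradict at least half of these by measure. At each time, members of $G$ of total measure more than $0.3$ are wrong. But for each member of $G$ the error frequency on $\sigma$ tends to zero. This contradicts the bounded convergence theorem.
\end{proof}

\section{Forecasting}\label{secForecast}

The expected excess loss of a forecaster $\mu$ over $n$ trials, as compared with someone who knows the source $\lambda$, is the relative entropy
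\[
D_n(\lambda\|\mu):=\sum_{w\in\B^n}\lambda(w)\log\frac{\lambda(w)}{\mu(w)}.
\]
Its growth rate is the usual measure of performance in universal coding and prediction.\footnote{See, e.g., \cite{ryabko}.}

\begin{definition}[Guaranteed Losses]
For a forecaster $\mu$, let
\[
\beta(\mu):=\sup_{\sigma\in\CC}\ \limsup_{n\to\infty}\frac{-\log\mu(\sigma[n])}{\log n},
\qquad
\rho(\mu):=\sup_{\lambda\in\PP}\ \limsup_{n\to\infty}\frac{D_n(\lambda\|\mu)}{n}.
\]
Let $\beta(A)$ and $\rho(A)$ be the infima of these quantities over $A$-computable forecasters.
\end{definition}

We have $\beta(A)\in[0,\infty]$. Since the fair coin is always available, $\rho(A)\in[0,1]$.

\subsection{From Patterns to Chances}

A computable source can be summarized by a computable table of its most probable outputs. A learner who can narrow down the possibilities for every computable sequence can narrow down the possibilities for this table without seeing any of it.

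\begin{proposition}\label{propUp}
If $A$ computes a forecaster $\mu$, then $A$ computes a forecaster $\mu'$ such that for each $\lambda\in\PP$,
\[
\limsup_{n\to\infty}\frac1n\max_{w\in\B^n}\log\frac{\lambda(w)}{\mu'(w)}\leq\frac{\beta(\mu)}{1+\beta(\mu)}.
\]
In particular, $\rho(\mu')\leq\beta(\mu)/(1+\beta(\mu))$.
\end{proposition}
\begin{proof}
If $\beta(\mu)=\infty$, take $\mu'=\varphi$. Suppose that $\beta(\mu)$ is finite.

Given $\lambda\in\PP$ and $n$, compute rational approximations within $2^{-n}$ to the $\lambda(w)$ for $w\in\B^n$, and rank these strings in decreasing order of the approximations, breaking ties lexicographically. Then
\begin{equation}\label{eqRank}
\operatorname{rank}(w)\,\lambda(w)\leq4.
\end{equation}
This is clear if $\lambda(w)\leq4\cdot2^{-n}$. Otherwise, every string ranked no later than $w$ has probability at least $\lambda(w)/2$, and it again follows.

Let $\sigma_\lambda\in\CC$ consist of segments $k=1,2,\ldots$, where segment $k$ lists, for each $n=1,\ldots,k^2$ in turn, the first $\min\{2^k,2^n\}$ strings of length $n$ in order of rank. The layout of $\sigma_\lambda$ does not depend on $\lambda$. The first $k$ segments have total length $L_k\leq k^42^{k+1}$.

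For $k\geq1$ and $i\geq0$, let $T(k,i)$ be a $2^{-i-1}$-list for the distribution that $\mu$ induces on $\B^{L_k}$. For $n\leq k^2$, read each member of $T(k,i)$ according to the layout just described, and let $S(n,k,i)$ be the set of all $n$-bit strings listed in segment $k$ of some member. Then $|S(n,k,i)|\leq2^{k+i+1}$. These sets are defined without reference to $\lambda$. Let $\mu'$ be the forecaster that Proposition \ref{propMix} associates with them.

Now fix $\lambda\in\PP$ and $b>\beta(\mu)$. For all large $k$ the loss of $\mu$ on $\sigma_\lambda[L_k]$ is at most $bk$, so that $\sigma_\lambda[L_k]\in T(k,\lceil bk\rceil)$. Let $n$ be large, let $w\in\B^n$, and put
\[
k:=\max\{\lceil\sqrt n\,\rceil,\ \lceil\log\operatorname{rank}(w)\rceil\}\leq n.
\]
Then $w\in S(n,k,\lceil bk\rceil)$, so the loss of $\mu'$ on $w$ is at most $\min\{n,k+bk\}+O(\log n)$. By (\ref{eqRank}), $\log\lambda(w)\leq-k+\sqrt n+3$. Hence, uniformly in $w$,
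\[
\log\frac{\lambda(w)}{\mu'(w)}\leq\min\{n-k,\,bk\}+O(\sqrt n)\leq\frac{b}{1+b}\,n+O(\sqrt n).
\]
Finally, let $b$ decrease to $\beta(\mu)$.
\end{proof}

\subsection{From Chances to Patterns}\label{subsecDown}

For the converse, we encode $2^k$ bits of a sequence as a table with $2^k$ entries. A source tosses $k$ coins to choose an address, and then reveals the entry at that address. This takes only $O(k)$ trials, but a forecaster who does well on them must know something about a fixed fraction of the whole table.

Here is the set-up, which we will use twice. The parameters are a rational $b>0$, an integer $d\geq2$, and an integer $a$ with $d\leq a\leq d^2$. For $j\geq0$, put
\[
k_j:=ad^j,\qquad\ell_j:=\lceil bk_j\rceil.
\]
When $\ell_j>3d^2$, Proposition \ref{propCode} gives a $d$-code $E_j$ with $L=N=2^{k_j}$ and $\ell=\ell_j$. For the finitely many other $j$, let $E_j$ be the map of the same shape whose output consists of $0$'s. We index the coordinates of $E_j$ by \emph{addresses} $x\in\B^{k_j}$. For a sequence $\sigma$, its \emph{entry} at $x$ is
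\[
y_j^\sigma(x):=E_j(\sigma[2^{k_j}])_x\in\B^{\ell_j}.
\]

\begin{definition}[Schemes]
A \emph{scheme} assigns a set $Z_j(x)\subset\B^{\ell_j}$ to each choice of $b$, $d$, $a$, $j$, and $x$. It \emph{succeeds at} $(b,d)$ if for each $a$ and each $\sigma\in\CC$, the following holds for all large $j$: each $Z_j(x)$ is $d$-sparse, and $y_j^\sigma(x)\in Z_j(x)$ for at least a fraction $1/d$ of the addresses.
\end{definition}

\begin{proposition}\label{propScheme}
If $A$ computes a scheme, then $A$ computes a forecaster $\mu''$ such that $\beta(\mu'')\leq b(1+1/d)$ for every pair $(b,d)$ at which the scheme succeeds.
\end{proposition}
\begin{proof}
Let $S(b,d,a,j)$ be the set of strings $u$ of length $2^{k_j}$ such that $E_j(u)_x\in Z_j(x)$ for at least a fraction $1/d$ of the addresses. Apply Proposition \ref{propMix} to all of these sets to obtain $\mu''$.

Suppose that the scheme succeeds at $(b,d)$, and let $\sigma\in\CC$. For all large $j$ and each of the finitely many $a$, the set $S(b,d,a,j)$ contains $\sigma[2^{k_j}]$ and has fewer than $2^{\ell_j}$ members. Given large $n$, choose $j$ with $d^{j+1}\leq\log n<d^{j+2}$ and put $a=\lceil d^{-j}\log n\rceil$. Then $\log n\leq k_j\leq(1+1/d)\log n$. So the loss of $\mu''$ on $\sigma[n]$ is at most $\ell_j+O(\log j)\leq(b(1+1/d)+o(1))\log n$.
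\end{proof}

\begin{proposition}\label{propDown}
If $A$ computes a forecaster $\mu$ with $\rho(\mu)<1$, then $A$ computes a forecaster $\mu''$ with $\beta(\mu'')\leq\rho(\mu)/(1-\rho(\mu))$.
\end{proposition}
\begin{proof}
Given $b$, $d$, and $a$, divide the data stream into consecutive blocks, with block $j$ having length $k_j+\ell_j$ and ending at position $n_j$. Put $\gamma=1-1/d$, and note that $n_j/\ell_j\to(1+b)/(b\gamma)$. Let $\nu_j(y\,|\,x)$ be the $\mu$-probability that block $j$ ends with $y\in\B^{\ell_j}$, conditional only on its beginning with $x\in\B^{k_j}$. Let $Z_j(x)$ be a $2^{-\gamma\ell_j}$-list for $\nu_j(\cdot\,|\,x)$. This defines an $A$-computable scheme, all of whose sets are $d$-sparse.

We claim that it succeeds at $(b,d)$ whenever
\begin{equation}\label{eqGood}
\rho(\mu)\,\frac{1+b}{b}<\gamma^3.
\end{equation}
Fix $a$ and $\sigma\in\CC$. Let $\lambda$ be the computable source that fills block $j$ by tossing a fair coin $k_j$ times to obtain an address $x$ and then writing out $y_j^\sigma(x)$. Relative entropy does not increase when we pass from the first $n_j$ bits to block $j$ alone. Applying the chain rule to that block, and discarding the non-negative term contributed by the address, we find
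\[
2^{-k_j}\sum_x-\log\nu_j\bigl(y_j^\sigma(x)\,|\,x\bigr)\leq D_{n_j}(\lambda\|\mu).
\]
By (\ref{eqGood}), $\limsup_jD_{n_j}(\lambda\|\mu)/\ell_j<\gamma^2$. So for large $j$ the right-hand side is at most $\gamma(\gamma\ell_j-1)$. By Markov's inequality, at least a fraction $1-\gamma=1/d$ of the addresses satisfy $-\log\nu_j(y_j^\sigma(x)\,|\,x)\leq\gamma\ell_j-1$. For these, $y_j^\sigma(x)\in Z_j(x)$. This proves the claim.

For each rational $b>\rho(\mu)/(1-\rho(\mu))$, condition (\ref{eqGood}) holds for all large $d$. So Proposition \ref{propScheme} gives the result.
\end{proof}

\begin{theorem}[The Exchange Rate]\label{thmExchange}
For every oracle $A$,
\[
\rho(A)=\frac{\beta(A)}{1+\beta(A)},
\]
where the right-hand side is $1$ if $\beta(A)=\infty$. Either infimum is attained if and only if the other is.
\end{theorem}
\begin{proof}
Proposition \ref{propUp} gives $\rho(A)\leq\beta(A)/(1+\beta(A))$. If $\rho(A)=1$, then $\beta(A)=\infty$, and the fair coin attains both values. If $\rho(A)<1$, Proposition \ref{propDown} gives the reverse inequality. The two propositions then also convert a forecaster attaining either infimum into one attaining the other.
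\end{proof}

\begin{corollary}\label{corAlpha}
If $\rho(A)<1$, then $\alpha(A)=1$.
\end{corollary}
\begin{proof}
In this case $\beta(A)$ is finite, so Proposition \ref{propRound} applies.
\end{proof}

\subsection{Weak NC-Learning}\label{subsecWeak}

A forecaster that NC($r$)-learns a source may be badly wrong most of the time, so we have no control over its loss. We therefore change the way in which the source reveals an entry, and signal it through slight biases in the coin. Even occasional accuracy then identifies the entry up to a short list, while the tosses themselves give away little about it.

\begin{proposition}\label{propFaint}
Suppose that for some $r\in(0,1]$, $A$ computes a forecaster $\mu$ that NC($r$)-learns each $\lambda\in\PP$. Then $A$ computes a forecaster $\mu''$ with $\beta(\mu'')=0$.
\end{proposition}
\begin{proof}
Fix an integer $d\geq8/r$. By Proposition \ref{propScheme}, it suffices to give an $A$-computable scheme that succeeds at $(b,d)$ for every rational $b\in(0,1]$. For other parameters its sets may be taken to be empty.

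Given $b$ and $a$, divide the data stream into consecutive blocks, with block $j$ consisting of $k_j$ \emph{address bits} followed by $dk_j$ \emph{signal bits} and ending at position $n_j$. The earlier blocks have total length at most $k_j(d+1)/(d-1)\leq2k_j$. So at most $3k_j$ of the first $n_j$ bits are not signal bits of block $j$, and $n_j\leq(d+3)k_j$.

Let $q=4d^2$. Since $\ell_j\leq k_j$, Proposition \ref{propCode} gives a $d$-code $F_j:\B^{\ell_j}\to(\B^q)^{dk_j}$. Compute a rational $\eta\in(0,1/2)$ with $(1+2\eta)^{d+3}\leq2^{b/2}$. Identify $\B^q$ with $\{0,\ldots,2^q-1\}$, and associate with the symbol $i$ the chance $p_i:=1/2+\eta2^{-q}i$. By approximating forecasts and rounding, $A$ computes a function $z:\B^*\to\B^q$ such that
\[
z(v)=i\quad\text{whenever}\quad|\mu(1\,|\,v)-p_i|<\eta2^{-q-2}.
\]

For $w\in\B^{n_j}$, let $w_t$ be the part of $w$ preceding the $t$th signal bit of block $j$, and put
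\[
Y(w):=\{y\in\B^{\ell_j}:F_j(y)_t=z(w_t)\text{ for at least }k_j\text{ values of }t\}.
\]
Singletons are $d$-sparse, so $|Y(w)|<2^q$. Now let $w$ be generated by the \emph{fair} coin, conditional on the address in block $j$ being $x$. Define $Z_j(x)$ to be the set of $y$ that belong to $Y(w)$ with probability at least $2^{-\ell_j/2-1}$. This scheme is $A$-computable. We have $|Z_j(x)|\leq2^{q+1+\ell_j/2}$, so for large $j$ every $Z_j(x)$ is $d$-sparse.

Fix $\sigma\in\CC$. Let $\lambda$ be the computable source that in block $j$ chooses the address $x$ by fair tosses and then gives the $t$th signal bit chance $p_i$ of being a $1$, where $i=F_j(y_j^\sigma(x))_t$. Since $\mu$ NC($r$)-learns $\lambda$, it is almost surely true that for all large $j$, at least $rn_j/2\geq4k_j$ of the first $n_j$ forecasts differ from the true chances by less than $\eta2^{-q-2}$. At least $k_j$ of these concern signal bits of block $j$, so that $y_j^\sigma(x)\in Y(w)$, where $w$ is the string observed and $x$ is its address in block $j$.

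The $\lambda$-probability of this last event therefore tends to one. So for large $j$, its conditional probability given $x$ is at least $1/2$ for at least half of the addresses. The address is uniformly distributed under both $\lambda$ and $\varphi$, and for each $w\in\B^{n_j}$,
\[
\lambda(w)\leq(1+2\eta)^{n_j}\varphi(w)\leq2^{\ell_j/2}\varphi(w).
\]
So for those same addresses, the conditional probability of the event under $\varphi$ is at least $2^{-\ell_j/2-1}$. That is, $y_j^\sigma(x)\in Z_j(x)$, as required.
\end{proof}

\begin{theorem}\label{thmWeak}
For any oracle $A$, the following are equivalent:
\begin{enumerate}[(a)]
\item $A$ computes a forecaster that weakly NC-learns each computable source;
\item for some $r\in(0,1]$, $A$ computes a forecaster that NC($r$)-learns each computable source;
\item $A$ computes a forecaster whose loss on $\sigma[n]$ is $o(\log n)$ for each computable $\sigma$;
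\item $A$ computes a forecaster $\mu$ with $D_n(\lambda\|\mu)=o(n)$ for each computable $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Proposition \ref{propFaint} says that (b) implies (c), and Theorem \ref{thmExchange} shows that (c) and (d) are equivalent.

Assume (c). By Proposition \ref{propUp}, $A$ computes a forecaster $\mu$ such that for each $\lambda\in\PP$ we have $\log(\lambda(w)/\mu(w))\leq o(|w|)$. A familiar argument shows that $\mu$ witnesses (a).\footnote{Compare Lehrer and Smorodinsky \cite{lehrer}.} Sample $\tau$ from $\lambda$, and put
\[
h_i:=\sum_{s\in\B}\sqrt{\lambda(s\,|\,\tau[i])\,\mu(s\,|\,\tau[i])}\in(0,1],
\qquad
M_n:=\sqrt{\frac{\mu(\tau[n])}{\lambda(\tau[n])}}\ \prod_{i<n}h_i^{-1}.
\]
Then $(M_n)$ is a non-negative martingale, and so is almost surely bounded. The forecast error $e_i:=|\mu(1\,|\,\tau[i])-\lambda(1\,|\,\tau[i])|$ satisfies $e_i^2\leq1-h_i^2\leq-2\ln h_i$. So, almost surely,
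\[
\sum_{i<n}e_i^2\leq2\ln M_n+\ln\frac{\lambda(\tau[n])}{\mu(\tau[n])}\leq o(n).
\]
A bounded non-negative sequence whose averages tend to zero converges to zero along a set of density one.
\end{proof}

For oracles that are not high, we can go further and match the benchmark of Solomonoff's theory on \emph{every} string, up to a sublinear error. Let $K$ be prefix-free Kolmogorov complexity.\footnote{The use of non-highness to impose a computable time bound is standard; see, e.g., \cite{kjos}.}

\begin{corollary}\label{corSolomonoff}
If $A$ satisfies the conditions of Theorem \ref{thmWeak} and is not high, then $A$ computes a forecaster whose loss on $w$ is at most $K(w)+o(|w|)$, uniformly in $w$.
\end{corollary}
\begin{proof}
Take $\mu$ as in the last proof. Suppose that for some rational $\varepsilon>0$, infinitely many $w$ satisfy $\mu(w)<2^{-K(w)-\varepsilon|w|}$. Let $K_t$ be the stage-$t$ approximation to $K$ from above. Given $n$, the oracle can search for a $t(n)$ such that some $w$ with $|w|\geq n$ satisfies this inequality with $K_{t(n)}$ in place of $K$. As $A$ is not high, some increasing computable $f$ has $f(n)\geq t(n)$ infinitely often. So infinitely many $w$ satisfy $\mu(w)<2^{-\varepsilon|w|}c(w)$, where $c(w):=2^{-K_{f(|w|)}(w)}$.

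The function $c$ is computable and sums to at most one on each $\B^n$. For each $n\geq1$, increase it to a probability distribution on $\B^n$ by spreading the remaining mass evenly, and continue with fair tosses. Mixing these sources with weights $1/(n(n+1))$ gives a $\lambda\in\PP$ with $\lambda(w)\geq c(w)/(n(n+1))$ for $w\in\B^n$. This contradicts $\log(\lambda(w)/\mu(w))\leq o(|w|)$.
\end{proof}

\subsection{Intermediate Rates}\label{subsecEvery}

Nothing said so far excludes the possibility that $\rho$, like $\alpha$, takes only a few values. To exclude it, we construct oracles that supply lists of a prescribed size and no substantially shorter ones. Say that a sequence $(S_k)_{k\geq1}$ of sets of strings \emph{captures} $\CC$ if for each $\sigma\in\CC$ and all large $k$, some member of $S_k$ is an initial segment of $\sigma$.\footnote{The next result is a computability-theoretic relative of the separations of slalom covering numbers by Goldstern and Shelah \cite{goldstern}. The proof uses a version of localization forcing. The idea of merging several thin objects into one permissible object, in order to diagonalize without knowing which is relevant, appears in \cite{gmn}.}

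\begin{proposition}\label{propForce}
Let $V$ and $W$ be computable functions on the positive integers with positive integer values. Suppose that $W$ is non-decreasing, $W(k)\leq2^{2^k}$, and $V(k)/W(k)\to0$. Then there is an oracle $A$ such that:
\begin{enumerate}[(a)]
\item $A$ computes a sequence of sets $T_k\subset\B^{2^k}$ with $|T_k|\leq W(k)$ that captures $\CC$;
\item $A$ computes no sequence of sets $U_k\subset\B^{k2^k}$ with $|U_k|\leq V(k)$ that captures $\CC$.
\end{enumerate}
\end{proposition}
\begin{proof}
The oracle will be the sequence $(T_k)$ itself. Note that $W$ is unbounded. Fix $P$ as in fact (ii) of Section \ref{subsecOracles}.

\emph{Conditions.} A \emph{stem} is a finite sequence $s=(T_1,\ldots,T_{|s|})$ with $T_k\subset\B^{2^k}$ and $|T_k|\leq W(k)$. A \emph{guide} is an infinite sequence $H$ of sets $H_k\subset\B^{2^k}$. Unions and inclusions of guides are taken termwise. An \emph{$H$-extension} of $s$ is a stem $t$ extending $s$ whose $k$th term includes $H_k$ whenever $|s|<k\leq|t|$. A \emph{condition} is a pair $(s,G)$, where $s$ is a stem and $G$ is a $P$-computable guide such that $\sup_k|G_k|$ is finite and $|G_k|\leq W(k)$ for all $k>|s|$. A condition $(s',G')$ \emph{extends} $(s,G)$ if $s'$ is a $G$-extension of $s$ and $G'\supseteq G$.

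We build a sequence of conditions, each extending the last, with stems of unbounded length, and let $A$ be the union of the stems. We can always lengthen the stem of $(s,G)$ by setting $T_k=G_k$. Given $\sigma\in\CC$, we can lengthen it until $W(|s|+1)>\sup_k|G_k|$ and then add $\sigma[2^k]$ to each $G_k$. Doing this at some stage for each $\sigma\in\CC$ secures (a).

For (b), we attend at some stage to each oracle machine $\Phi$. We treat any output on input $k$ that is not a subset of $\B^{k2^k}$ of size at most $V(k)$ as a failure to halt. For a stem $t$, we say that $\Phi^t(k)$ halts if the computation halts consulting only $t$. Let $(s,G)$ be the current condition. If there are an extension $(s',G')$ and a $k$ such that $\Phi^t(k)$ halts for no $G'$-extension $t$ of $s'$, we pass to that extension, and $\Phi^A$ will be partial. Suppose from now on that there are not. We will find a $\sigma\in\CC$ with the following property.
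\begin{quote}
$(*)$ For each $N$, each extension of $(s,G)$ has a further extension $(t,G')$ such that for some $k>N$, $\Phi^t(k)$ halts and does not contain $\sigma[k2^k]$.
\end{quote}
Attending to each $N$ at some later stage then ensures that $\Phi^A$ does not capture $\CC$. Only countably many requirements ever arise, so all can be met.

\emph{Tasks.} Computably list pairs $(s_j,b_j)$, $j\geq1$, so that each pair consisting of a stem and a positive integer occurs infinitely often. Computably choose increasing $k_j>|s_j|$ so large that, with $n_j:=k_j2^{k_j}$ and $n_0:=0$,
\begin{equation}\label{eqRoom}
b_j(V(k_j)+2)\leq W(k_j)
\qquad\text{and}\qquad
2^{n_j-n_{j-1}}>V(k_j)\,2^{4b_j2^{k_j}}.
\end{equation}
The hypotheses on $V$ and $W$ make this possible. Call a guide $H$ \emph{$j$-thin} if $|H_k|\leq b_j$ for all $k$. Call it \emph{$j$-admissible} if $|H_k|\leq b_j$ for $k\leq k_j$ and $|H_k|\leq b_j(V(k_j)+1)$ for $k>k_j$.

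The \emph{$j$th search} looks for a finite set $\mathcal T_j$ of stems such that $\Phi^t(k_j)$ halts for each $t\in\mathcal T_j$, and such that for each $j$-admissible $H$, some member of $\mathcal T_j$ is an $H$-extension of $s_j$. The second demand involves only finitely many terms of $H$, so the search needs no oracle.

Call $j$ \emph{legitimate} if $s_j$ is a $G$-extension of $s$, $\sup_k|G_k|\leq b_j$, and $2b_j\leq W(|s_j|+1)$. We claim that the $j$th search halts when $j$ is legitimate. Consider the $j$-admissible $H$ such that $\Phi^t(k_j)$ halts for no $H$-extension $t$ of $s_j$. These form a computably bounded $\Pi^0_1$ class. If it were non-empty, it would have a $P$-computable member $H$. By legitimacy and the first part of (\ref{eqRoom}), $(s_j,G\cup H)$ would be a condition extending $(s,G)$, and it would be of the kind that we have supposed not to exist. So the class is empty, and compactness provides $\mathcal T_j$.

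Legitimacy is decidable from $P$, given the constant $\sup_k|G_k|$. So the function that returns the running time of the $j$th search for legitimate $j$, and $0$ for other $j$, is total and $P$-computable. It is therefore bounded by a computable function $f$.

\emph{The sequence.} Given $\sigma[n_{j-1}]$, run the $j$th search for $f(j)$ steps. If it does not halt, pad with $0$'s to length $n_j$. If it halts, let $\sigma[n_j]$ be the first $n_j$-bit extension $u$ of $\sigma[n_{j-1}]$ with the following decidable property: for each $j$-thin $H$, some $H$-extension $t\in\mathcal T_j$ of $s_j$ has $u\notin\Phi^t(k_j)$.

There is such a $u$. Otherwise, for each of the $2^{n_j-n_{j-1}}$ candidates $u$ there would be a $j$-thin $H^u$ such that $u\in\Phi^t(k_j)$ for every $H^u$-extension $t\in\mathcal T_j$ of $s_j$. The number of possibilities for the first $k_j$ terms of a $j$-thin guide is at most
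\[
\prod_{k\leq k_j}\bigl(2^{2^k}+1\bigr)^{b_j}\leq2^{4b_j2^{k_j}}.
\]
By the second part of (\ref{eqRoom}), some $V(k_j)+1$ distinct candidates have guides that agree in these terms. The union $H$ of their guides is $j$-admissible, so $\mathcal T_j$ contains an $H$-extension $t$ of $s_j$. But then $\Phi^t(k_j)$ contains all $V(k_j)+1$ candidates, which is impossible. So $\sigma$ is well defined and computable.

It remains to check $(*)$. Let $(s',G')$ extend $(s,G)$, and let $b$ be a positive integer bounding all $|G'_k|$. Lengthening the stem, we may assume that $2b\leq W(|s'|+1)$. Choose $j$ with $(s_j,b_j)=(s',b)$ and $k_j>N$. Then $j$ is legitimate, so the $j$th search halts within $f(j)$ steps. Since $G'$ is $j$-thin, some $G'$-extension $t\in\mathcal T_j$ of $s'$ has $\sigma[n_j]\notin\Phi^t(k_j)$. The condition $(t,G')$ is as required.
\end{proof}

\begin{theorem}\label{thmEvery}
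For each computable real $r\in[0,1]$ there is an oracle $A$, neither high nor of PA degree, with $\alpha(A)=1$ and $\rho(A)=r$. The value $r$ is attained by an $A$-computable forecaster.
\end{theorem}
\begin{proof}
Let $b=r/(1-r)\in[0,\infty]$. Choose a computable, non-decreasing, unbounded, integer-valued $h$ with $1\leq h(k)\leq2^k$, $h(k)=O(k^2)$, and $h(k)/k\to b$. Put $g(k)=h(k)-\lfloor\sqrt{h(k)}\rfloor$. Apply Proposition \ref{propForce} with $W(k)=2^{h(k)}$ and $V(k)=2^{g(k)+1}$.

Proposition \ref{propMix}, applied to the sets $T_k$, gives an $A$-computable forecaster whose loss on $\sigma[n]$ is at most $h(\lceil\log n\rceil)+O(\log\log n)$ for each $\sigma\in\CC$. This forecaster has $\beta\leq b$. Its loss is $o(n)$ even when $b=\infty$, so $\alpha(A)=1$ by Proposition \ref{propRound}.

Now let $\mu$ be any $A$-computable forecaster, and let $U_k$ be a $2^{-g(k)-1}$-list for its distribution on $\B^{k2^k}$. These sets do not capture $\CC$. So for some $\sigma\in\CC$, the loss of $\mu$ on $\sigma[k2^k]$ exceeds $g(k)$ for infinitely many $k$. Since $g(k)/\log(k2^k)\to b$, we have $\beta(\mu)\geq b$. Thus $\beta(A)=b$ and this value is attained. By Theorem \ref{thmExchange}, $\rho(A)=r$ and this value is attained.

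Finally, $g(k)\to\infty$, so each $A$-computable forecaster has unbounded loss on some computable sequence. If $A$ were high or of PA degree, it would compute a list of sequences including all of $\CC$. A mixture of $\varphi$ with the point masses on these sequences would have bounded loss on each member of $\CC$.
\end{proof}

\begin{corollary}
Some oracle computes an extrapolator that weakly NV-learns every computable sequence, yet computes no forecaster with $\rho(\mu)<1$, and for no $r>0$ computes a forecaster that NC($r$)-learns every computable source.
\end{corollary}
\begin{proof}
Take the oracle with $\rho(A)=1$ from Theorem \ref{thmEvery}, and apply Theorems \ref{thmTri} and \ref{thmWeak}.
\end{proof}

\begin{corollary}
Some oracle computes a forecaster that weakly NC-learns every computable source, yet computes no extrapolator that NV-learns every computable sequence and no forecaster that NC-learns every computable source.
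\end{corollary}
\begin{proof}
Take the oracle attaining $\rho(A)=0$ from Theorem \ref{thmEvery}, and apply Theorem \ref{thmWeak}. As it is neither high nor of PA degree, it cannot NV-learn all of $\CC$. A forecaster that NC-learned every computable point mass could be rounded, as in Proposition \ref{propRound}, to an extrapolator that did so.
\end{proof}

\section{Discussion}\label{secDiscuss}

The no-free-lunch theorems place computable learners at the bottom of a scale, and the results above describe what lies over them. By Theorem \ref{thmTri} and Corollary \ref{corAlpha}, the pair $(\alpha(A),\rho(A))$ is always $(0,1)$, or $(1/2,1)$, or of the form $(1,r)$. The first is the lot of a machine, and the second that of a machine with a coin. Pairs of the third kind occur for every computable $r$. So there is no such thing as the power to be right three times in four about every computable pattern, as distinct from the power to be right almost always. Graded progress on chances is possible, but by this measure it begins only after the corresponding problem about patterns has been solved.

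One might have expected a computable chance process to be no more mysterious than a computable deterministic one, since each is given by a finite program. The exchange rate says how far this is from the truth. In $n$ trials a deterministic world can examine a learner on only $n$ bits of its program's output. A stochastic world can choose at random among exponentially many bits, and the learner must be prepared for a fixed fraction of them. Proposition \ref{propDown} turns this observation into a lower bound. Proposition \ref{propUp} shows that it accounts for the whole of the difference.

Three limitations should be noted. Our learners are total, and partial learners behave quite differently \cite[\S3.3]{belot}. Our conversions use exhaustive search, and so say nothing about feasible learning. And the hypotheses of Propositions \ref{propBoost}, \ref{propLift}, and \ref{propFaint} require a single margin of success that holds across all computable data. We have not determined what can be done with a margin that varies from one world to another, nor which non-computable numbers occur as values of $\rho$.

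\end{document}
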